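# The number of interventional samples needed in large Bayesian Causal Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many interventional samples must be added to observational data to identify a Gaussian linear structural equation model on $d$ nodes whose parameters are drawn from the prior. The priors considered do not vary with $d$. Noise standard deviations are i.i.d. with a density on a compact interval, and each edge weight is a power of the noise level times an independent, centered variable with a smooth light-tailed density. An intervention sets one node to an arbitrary value.

For a uniformly random complete graph with known observational distribution, there are exactly three regimes. The number of samples required is of order $d$ for normal weights with conjugate scaling. It is asymptotic to $\Gamma_1\sqrt d(\log d)^{3/2}$ for normal weights with any other scaling, and to $\Gamma_2\sqrt{d\log d}$ for non-normal weights. Both constants are explicit. The entropy of the observational posterior is of order $d$, $\sqrt d\log d$ and $\sqrt d$, respectively.

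We also treat an arbitrary known Markov equivalence class whose undirected components have $r$ maximal cliques. In both non-conjugate regimes, a polynomial-time procedure recovers the graph from $2d$ observational samples and, on average, $\sqrt{rd}\,(\log d)^{O(1)}$ interventional samples. Methods based on interventional Markov equivalence need at least $(d-r)/2$ interventions for every graph in the class.

## 1 Introduction

Causal discovery seeks the directed acyclic graph (DAG) that generated a set of variables. In a Gaussian linear structural equation model (SEM) with unknown, unequal noise variances, the observational likelihood determines the DAG only up to its Markov equivalence class (MEC). The remaining edges are oriented by interventions, which are usually the expensive part of a study.

The combinatorial theory of this step is pessimistic. Reducing the class of a complete DAG on $d$ nodes to a single graph takes at least $\lfloor d/2\rfloor$ single-node interventions, even for an experimenter who has guessed the answer (Squires et al., 2020).

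Lungu, Dhir, van der Wilk and Kontoyiannis (2026) compare the two kinds of data in a Bayesian model with two nodes. With observational data alone, the posterior odds of the two directions converge to a ratio of prior densities. Once interventional samples are added, the odds grow exponentially. They note that the prior also determines the posterior weights inside a $d$-node class, and they leave high dimensions open.

This paper shows that, for large $d$, the prior ratio can do almost all the work of the interventions. For the family of priors defined in Section 3, we prove three results.

1. For complete DAGs, we find the order of the entropy of the limiting observational posterior (Theorem 3.1).
2. For complete DAGs, we find the number of interventional samples needed for exact recovery (Theorem 4.1). It is linear in $d$ for conjugate priors. For every other prior in the family it is $d^{1/2+o(1)}$, and we obtain its exact asymptotics.
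3. For every MEC we give upper and lower bounds (Theorem 4.2). For non-conjugate priors they match up to logarithms and an additive term counting maximal cliques. The upper bound uses only $2d$ observational samples.

The mechanism is as follows. Reversing an edge $u\to v$ mixes the coefficients that $u$ and $v$ receive from each common parent. These pairs of coefficients are independent across parents, so each common parent acts as one further sample about the direction. For conjugate priors the mixing is a rotation of a spherical normal vector, and these samples are uninformative. Otherwise, the direction remains in doubt only for very weak edges, and interventions can be reserved for those.

Non-normality is not required. Normal weights that are independent of the noise variances already give the square-root saving.

## 2 Related work

Eberhardt et al. (2005) initiated the counting of experiments, and Hauser and Bühlmann (2012) characterized the DAGs that a given design cannot separate. Shanmugam et al. (2015) proved lower bounds for complete graphs, and Squires et al. (2020) proved bounds valid for every DAG in a class. Porwal et al. (2022) improved the latter to $\lceil(d-r)/2\rceil$, where $r$ counts the maximal cliques of the undirected components. Choo et al. (2022) identified the exact verification number as the size of a minimum vertex cover of the covered edges. Katz et al. (2019) average such counts over random graphs.

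All of these works require the interventional equivalence class to become a single DAG. We require a small probability of error under the prior, which is why their lower bounds can be passed. The trade-off between the two sample sizes for discrete pairs of variables is studied by Acharya et al. (2023).

Geiger and Heckerman (2002) showed that, under regularity assumptions, parameter independence and equal scores within each class lead to the Wishart prior underlying the BGe score. Dhir et al. (2024) argue that other priors with independent mechanisms carry information about direction. Lungu et al. (2025) give posterior rates for fixed $d$ in the equal-variance model, which is identifiable (Peters and Bühlmann, 2014).

The idea that independently drawn coefficients reveal direction in high dimensions goes back to the trace method of Janzing et al. (2010), which compares two given groups of variables. Reisach et al. (2021, 2023) found that random weights leave traces of the causal order in variances and in $R^2$. Ormaniec et al. (2025) proved partial identifiability for standardized forests with equal noise variances and large weights. To our knowledge, the effect on the number of interventions has not been determined before.

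Our proofs borrow several tools. Removing sinks with the help of the diagonal of the precision matrix appears in Ghoshal and Honorio (2018). Testing the independence of residuals is the principle of LiNGAM (Shimizu et al., 2006, 2011); we apply it to coefficient vectors, since our data are Gaussian. Separating sources by cumulants or by distinct variances is classical (Cardoso, 1998).

## 3 Observational setting

### 3.1 Model and priors

Let $S$ be a DAG on $\{1,\dots,d\}$, with parent sets $\mathrm{pa}(j)$. We consider

$$X(j)=\sum_{i\in \mathrm{pa}(j)}w_{ij}X(i)+\tau_j\epsilon(j),\tag{1}$$

where the $\epsilon(j)$ are independent standard normal variables. The covariance matrix of $X$ is $\Sigma$. Given $S$, the parameters have the following prior.

**(P1)** The $\tau_j$ are i.i.d. with a density $g$ that is continuous and positive on an interval $[\tau_-,\tau_+]\subset(0,\infty)$ and zero elsewhere.

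**(P2)** $w_{ij}=\sqrt\lambda\,\tau_j^{\,a}Z_{ij}$, where $\lambda>0$ and $a\in\mathbb R$. The $Z_{ij}$ are i.i.d. with density $f$, independently of the $\tau_j$.

**(P3)** The density $f$ is positive and has mean zero, variance one and a finite exponential moment. The function $\log f$ has a bounded continuous second derivative.

We assume (P1)–(P3) throughout, with $g,\lambda,a,f$ fixed as $d$ grows. Normal and logistic densities satisfy (P3). Every such prior is of exactly one of three types:

- **conjugate:** $f$ is normal and $a=1$;
- **normal non-conjugate:** $f$ is normal and $a\ne1$;
- **non-normal:** $f$ is not normal.

The first type has the weight distribution $w\mid\tau\sim N(0,\lambda\tau^2)$ used by Lungu et al. (2026). The choice $a=0$ makes the weights independent of the noise.

Probabilities include the draw of the parameters. The letters $c,C$ denote positive constants that depend only on the prior and may change between occurrences. We write $x\asymp y$ for $cy\le x\le Cy$.

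### 3.2 The limiting posterior

The $d!$ complete DAGs form the largest MEC. Let $\mathcal D_{\rm obs}$ consist of $n$ i.i.d. samples from (1), and let $\pi(\cdot\mid\cdot)$ denote the posterior over structures.

**Theorem 3.1.** *Let the true structure $S^*$ be uniform over the complete DAGs. As $n\to\infty$, $\pi(S^*\mid\mathcal D_{\rm obs})\to\pi(S^*\mid\Sigma)$ almost surely. As $d\to\infty$, the entropy $H_d=\mathbb E[-\log\pi(S^*\mid\Sigma)]$ satisfies*

$$H_d\asymp\begin{cases}d&\text{for conjugate priors},\\ \sqrt d\,\log d&\text{for normal non-conjugate priors},\\ \sqrt d&\text{for non-normal priors}.\end{cases}$$

**Remark 1:** Under the BGe prior, the entropy is $\log d!\sim d\log d$. That prior lies outside our family, because the law of a noise variance depends on the number of parents.

**Remark 2:** A uniform prior over all DAGs gives the same limiting posterior when $S^*$ is complete. Incomplete DAGs produce covariance matrices in a Lebesgue-null set.

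## 4 Identifiability via Interventional Data

An *interventional sample* is one draw of $X$ under $do(X(v)=y)$. The node $v$ and the value $y\in\mathbb R$ may be chosen adaptively and at random.

Let $S^*$ be uniform over the complete DAGs. Define $m_d(\delta)$ as the least $m$ for which some procedure outputs $S^*$ with probability at least $1-\delta$, given the prior, $\Sigma$ and at most $m$ interventional samples.

Let $I_f=\int (f')^2/f$, and let $\tau,\tilde\tau$ be independent with density $g$. For normal non-conjugate and non-normal priors, respectively, put

$$\Gamma_1=\frac{\int t^{1-a}g(t)^2\,dt}{|a-1|\sqrt{2\pi\lambda}},\qquad 
\Gamma_2=\frac{4f(0)}{\sqrt\lambda}\,\mathbb E\left[\frac{\tilde\tau^{\,1-a}}{\tau\sqrt{\mathcal J\big((\tau/\tilde\tau)^{a-1}\big)}}\right],\tag{2}$$

where $\mathcal J(q)=I_f(q^2+q^{-2})-2$. By Cauchy–Schwarz, $I_f>1$ when $f$ is not normal, so $\Gamma_2$ is finite.

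**Theorem 4.1.** *Fix $\delta\in(0,1)$. As $d\to\infty$:*

1. *for conjugate priors, $m_d(\delta)\asymp d$;*
2. *for normal non-conjugate priors, $m_d(\delta)\sim\Gamma_1\sqrt d\,(\log d)^{3/2}$;*
3. *for non-normal priors, $m_d(\delta)\sim\Gamma_2\sqrt{d\log d}$.*

**Remark 3:** The constants do not depend on $\delta$. In cases 2 and 3, the best probability of recovery therefore passes from $o(1)$ to $1-o(1)$ at the stated budget.

We next consider an arbitrary MEC, represented by its essential graph. Let $r$ be the total number of maximal cliques in its undirected components, counting isolated nodes. Put

$$\Psi=\sum_{v=1}^d\frac1{\sqrt{1+|\mathrm{pa}(v)|}}.$$

An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Two DAGs are Markov equivalent exactly when they are linked by reversals of covered edges (Chickering, 1995). Each reversal exchanges two in-degrees, so $\Psi$ depends only on the class.

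**Theorem 4.2.** *There are $c,C,d_0$, depending only on the prior, such that the following hold for every MEC on $d\ge d_0$ nodes.*

*(a) Suppose the prior is not conjugate. There is a randomized procedure that is given the essential graph and $2d$ observational samples, and uses polynomially many arithmetic operations. For every $S^*$ in the class, it outputs $S^*$ with probability at least $1-C/d^2$. Its expected number of interventional samples is at most*

$$(r+\Psi)(\log d)^C\le 3\sqrt{rd}\,(\log d)^C.$$

*(b) Suppose a procedure is given the essential graph and $\Sigma$, takes at most $m$ interventional samples, and succeeds with probability at least $1/2$ for every $S^*$ in the class. Then $m\ge c(\Psi-r)-C$. If the prior is conjugate, then $m\ge c(d-r)-C$.*

**Remark 4:** Part (a) falls below the bound $(d-r)/2$ of Porwal et al. (2022) whenever $r\le d/(\log d)^{2C+1}$ and $d$ is large. The procedure uses the prior only through a cumulant order and one threshold constant.

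**Remark 5:** The lower bounds remain true if each sample is replaced by the entire interventional distribution. The upper bounds use one sample per target, at a large value of $y$. Knowing the distribution at any fixed $y\ne0$ would serve equally well. The theorems therefore also count experiments with unlimited replication.

**Remark 6:** From (P3), the proof of (a) uses only that $f$ is bounded and centered and has an exponential moment. Suppose that such an $f$ vanishes near zero, as in many simulation protocols. Then the test in Lemma A.3 is, with high probability, unambiguous at all nodes with more than $(\log d)^C$ parents. There are at most $r(\log d)^C$ other nodes, so $r(\log d)^{O(1)}$ interventional samples suffice.

## 5 Interpretation

### 5.1 Origin of the three rates

Consider a covered edge $u\to v$ with $k-2$ common parents and standardized strength $\rho=w_{uv}\tau_u/\tau_v$. Unless the reversed model falls outside the support of the prior, the limiting log-odds of the true direction are

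$$\Lambda=\Lambda_0+\sum_{i=1}^{k-2}Y_i .$$

Here $\Lambda_0$ is the two-node log prior ratio of Lungu et al. (2026). The $Y_i$ are conditionally i.i.d. log-likelihood ratios, one for each common parent. Their mean $D$ is the evidence that one common parent supplies.

- For conjugate priors, $D=0$.
- For non-normal priors, $D\asymp\rho^2$.
- For normal non-conjugate priors, $D\asymp\rho^4+\rho^2\log^2(\tau_u/\tau_v)$. Nearly equal noise levels are then a second source of ambiguity, which produces the extra logarithm.

In the last two cases, about $\sqrt d$ edges of a complete DAG are in doubt. An edge can be left untested when its error probability is well below $d^{-1/2}$. The optimal design therefore intervenes, to first order, on the edges with $|\Lambda|\le\frac12\log d$.

### 5.2 Two examples

Let $\lambda=1$ and let $\tau$ be uniform on $[1,2]$. Standard normal weights with $a=0$ give $\Gamma_1=3/(2\sqrt{2\pi})\approx0.60$.

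With $a=1$, normal weights require order $d$ samples. Replacing them by logistic weights of the same variance gives $f(0)=\pi/(4\sqrt3)$ and $I_f=\pi^2/9$. The requirement then falls to about $2.86\sqrt{d\log d}$.

## 6 Conclusions

Within the family (P1)–(P3), a complete DAG requires a linear number of interventions only under conjugate priors. For every other member, the observational distribution reduces the requirement to $d^{1/2+o(1)}$, with an explicit threshold. A similar saving holds in every MEC with few maximal cliques.

These are asymptotic, average-case statements. They assume that the parameters come from the prior, in the units in which the variables are measured, and that the weights do not shrink with $d$. Theorem 4.2 takes the essential graph as given, and its bounds need not match when $r$ is comparable to or larger than $\Psi$. Closing that gap remains open.

## A Some Lemmata

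Put $s_j=\sqrt\lambda\,\tau_j^{a-1}$. Define the matrix $U$ by $U_{jj}=1/\tau_j$, by $U_{ij}=-s_jZ_{ij}$ for $i\in\mathrm{pa}(j)$, and by zeros elsewhere. Then $\Sigma^{-1}=UU^\top$.

Let $(\Gamma,\iota)=(\Gamma_1,1)$ for normal non-conjugate priors and $(\Gamma,\iota)=(\Gamma_2,0)$ for non-normal priors. Write

$$\bar m_d=\Gamma\sqrt d\,(\log d)^{1/2+\iota}.$$

### A.1 Reversing a covered edge

Let $u\to v$ be a covered edge of $S$ with $k-2$ common parents, and let $S'$ be $S$ with this edge reversed. Let $\Lambda$ be the log-likelihood ratio of the laws of $\Sigma$ under $S$ and $S'$. We study its distribution under $S$. Put

$$\rho=\frac{w_{uv}\tau_u}{\tau_v}=s_v\tau_uZ_{uv},\qquad\gamma=\sqrt{1+\rho^2},\qquad q=\frac{s_u}{s_v},\qquad\zeta=(\rho,\tau_u,\tau_v).$$

Call $\zeta$ *admissible* if $\tau_u/\gamma$ and $\gamma\tau_v$ also lie in $[\tau_-,\tau_+]$. The admissible values form a compact set of positive probability. Define

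$$T=\begin{pmatrix}\gamma^{-a}&\rho q\gamma^{-a}\\-\rho q^{-1}\gamma^{a-2}&\gamma^{a-2}\end{pmatrix},\qquad \det T=1 .$$

Let $f_2(z)=f(z_1)f(z_2)$. For $\mathbf Z\sim f_2$ independent of $\zeta$, put

$$Y=\log\frac{f_2(\mathbf Z)}{f_2(T\mathbf Z)},\qquad D=\mathbb E[Y\mid\zeta],\qquad G(x)=\mathbb P(\zeta\text{ is admissible and }D\le x).$$

**Lemma A.1.**

*(a) If $\zeta$ is not admissible, then $\Lambda=\infty$. Otherwise $\Lambda=\Lambda_0(\zeta)+\sum_{i=1}^{k-2}Y_i$, where $|\Lambda_0|\le C$ and, given $\zeta$, the $Y_i$ are i.i.d. copies of $Y$.*

*(b) For admissible $\zeta$,*

$$D\le C,\quad \mathrm{Var}(Y\mid\zeta)\le CD,\quad \mathbb E[e^{-Y}\mid\zeta]=1,\quad \mathbb E[e^{-Y/2}\mid\zeta]\le e^{-cD}.$$

*(c) For conjugate priors, $Y=0$ and $G$ is a positive constant. For the other priors, $D\ge c\rho^4$ on the admissible set, and*

$$G(x)\sim\Gamma\sqrt{x/2}\,\log^{\iota}(1/x)\qquad(x\to0).\tag{3}$$

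*Proof.* Regress $X(v)$ on the common parents, and then $X(u)$ on these and $X(v)$. This gives the parameters of $S'$ that produce the same $\Sigma$:

$$\tau_v'=\gamma\tau_v,\quad\tau_u'=\tau_u/\gamma,\quad w'_{vu}=\rho\tau'_u/\tau'_v,\quad w'_{iv}=w_{iv}+w_{uv}w_{iu},\quad w'_{iu}=w_{iu}-w'_{vu}w'_{iv}.$$

The parameters of other nodes are unchanged, and so is $\rho$. In the coordinates $(\rho,\tau_u,\tau_v,(w_{iu},w_{iv})_i)$ the map has Jacobian one, because it acts on each pair of weights by two shears. It preserves $\tau_u\tau_v$ and sends $(Z_{iv},Z_{iu})^\top$ to $T(Z_{iv},Z_{iu})^\top$.

Taking the ratio of prior densities gives (a). The term $\Lambda_0$ is the log-ratio of the two densities of $\zeta$, which is bounded on the admissible set. The identity $\mathbb E[e^{-Y}\mid\zeta]=1$ follows from $\det T=1$. In the rest of the proof, moments of $Y$ are conditional on an admissible $\zeta$.

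*Non-normal $f$.* Let $\varphi=-\log f$ and $Z\sim f$. Integration by parts gives

$$\mathbb E\varphi'(Z)=0,\qquad \mathbb E Z\varphi'(Z)=1,\qquad \mathbb E\varphi''(Z)=\mathbb E\varphi'(Z)^2=I_f.$$

The matrix $T-I$ has off-diagonal entries $\rho q$ and $-\rho/q$ and zero diagonal, up to $O(\rho^2)$. Its trace is $-\rho^2+O(\rho^4)$. Taylor's formula and dominated convergence give, uniformly in $\tau_u,\tau_v$,

$$D=\operatorname{tr}(T-I)+\tfrac12I_f\rho^2(q^2+q^{-2})+o(\rho^2)=\tfrac12\mathcal J(q)\rho^2+o(\rho^2).\tag{4}$$

Also $|Y|\le C|\rho|(1+|\mathbf Z|^2)$. Hence $D\le C\rho^2$ and $\mathrm{Var}\,Y\le C\rho^2$.

Next,

$$1-\mathbb Ee^{-Y/2}=\tfrac12\mathbb E(1-e^{-Y/2})^2.\tag{5}$$

Along any sequence with $\rho\to0$ and $q$ convergent, $Y/\rho$ tends to $q\varphi'(Z_1)Z_2-q^{-1}\varphi'(Z_2)Z_1$. This variable has second moment $\mathcal J(q)\ge2(I_f-1)>0$. By Fatou's lemma, (5) is at least $c\rho^2$ for small $\rho$.

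For $\rho\ne0$, (5) is positive. Otherwise $T\mathbf Z$ would have independent coordinates while all entries of $T$ are nonzero, and the Darmois–Skitovich theorem would force $f$ to be normal. By continuity and compactness, (5) is at least $c\rho^2$ on the whole admissible set. Jensen's inequality then gives $D\asymp\rho^2$, and (b) follows.

Given $\tau_u,\tau_v$, the density of $\rho$ at zero is $f(0)/(s_v\tau_u)$. By (4),

$$G(x)\sim\mathbb E\left[\frac{2f(0)}{s_v\tau_u}\sqrt{\frac{2x}{\mathcal J(q)}}\right]=\Gamma_2\sqrt{x/2}.$$

*Normal $f$.* Here $Y=\frac12(|T\mathbf Z|^2-|\mathbf Z|^2)$. Let $\mu,1/\mu$ be the eigenvalues of $T^\top T$; they are bounded. Then

$$D=\tfrac12(\mu+\mu^{-1}-2),\quad \mathrm{Var}\,Y=\tfrac12\big[(\mu-1)^2+(\mu^{-1}-1)^2\big],\quad \mathbb Ee^{-Y/2}=(1+D/2)^{-1/2},$$

which proves (b).

Put $b=(a-1)\log\gamma$ and $\Delta=\log q-b$. Since $\det T=1$, we have $2D=(T_{11}-T_{22})^2+(T_{12}+T_{21})^2$. Thus

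$$D=2\gamma^{-2}\big(\sinh^2b+\rho^2\sinh^2\Delta\big).$$

If $a=1$, then $T$ is a rotation and $Y=0$.

If $a\ne1$, then $D\asymp\rho^4+\rho^2\Delta^2$. Restricted to admissible $\zeta$, the pair $(\rho,\Delta)$ has a bounded density. By dominated convergence, its limit at the origin is

$$\int g(t)\cdot\frac{t\,g(t)}{|a-1|}\cdot\frac{1}{\sqrt{2\pi\lambda}\,t^{a}}\,dt=\Gamma_1 .$$

Fix a small $\eta>0$. The part of $\{D\le x\}$ on which $|\Delta|>\eta$ or $|\rho|>\eta x^{1/4}$ has probability $O_\eta(\sqrt x)$. In the rectangle $|\Delta|\le\eta$, $|\rho|\le\eta x^{1/4}$, we have

$$D=2\rho^2\Delta^2(1+O(\eta))+O(\eta^4x).$$

The subset of this rectangle on which $|\rho\Delta|\le y$ has area $4y[1+\log(\eta^2x^{1/4}/y)]$. Take $y=\sqrt{x/2}\,(1+O(\eta))$. Letting $x\to0$ and then $\eta\to0$ gives (3). ∎

The law of $\Lambda$ depends only on $k$, so we write $\Lambda_k$.

**Lemma A.2.** *For every prior and every $k\ge2$,*

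$$\mathbb P(|\Lambda_k|\le C)\ge c\,G(1/k).\tag{6}$$

*For non-conjugate priors and $\theta\in[\frac12,1)$,*

$$\mathbb Ee^{-\theta\Lambda_k}\le C_\theta\,G(1/k).\tag{7}$$

*For non-conjugate priors, fix $\alpha>0$ and $\eta\in(0,1)$, and put $t=\alpha\log d$. Uniformly over $d^{1/3}<k\le d$,*

$$\mathbb P(\Lambda_k\le t)\le(1+o(1))\,G(t/k),\tag{8}$$

*and $\mathbb P(|\Lambda_k|\le t\mid\zeta)\to1$ uniformly over admissible $\zeta$ with $kD\le(1-\eta)t$. Moreover,*

$$\sum_{d^{1/3}<k\le d}G(t/k)\sim\sqrt{2\alpha}\;\bar m_d.\tag{9}$$

*Proof.* Given an admissible $\zeta$, the variable $\Lambda_k$ has mean $kD+O(1)$ and variance at most $CkD$. Chebyshev's inequality gives (6) and the conditional statement. Summing (3) gives (9).

Equation (3) also implies

$$G(yx)\le C\sqrt y\,G(x)\qquad(y\ge1,\ 0<x\le\tfrac12).\tag{10}$$

By Hölder's inequality and Lemma A.1(b), $\mathbb E[e^{-\theta Y}\mid\zeta]\le e^{-2c(1-\theta)D}$. Therefore

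$$\mathbb Ee^{-\theta\Lambda_k}\le C\sum_{j\ge1}e^{-c(1-\theta)(j-1)}G(j/k),$$

and (10) gives (7).

If $kD>(1+\eta)t$, Chebyshev's inequality gives $\mathbb P(\Lambda_k\le t\mid\zeta)\le C_\eta/(kD)$. Hence

$$\mathbb P(\Lambda_k\le t)\le G\big((1+\eta)t/k\big)+C_\eta\sum_{j\ge0}\frac{G(2^{j+1}t/k)}{2^jt}.$$

By (10), the sum is $O(G(t/k)/t)$. Letting $\eta\to0$ proves (8). ∎

### A.2 A test for the last node

Let $\ell$ be large, and put $L=\lceil\ell^4\rceil$. Consider a set $A$ of $k$ nodes with $L\le k\le e^\ell$. Call $A$ *deep* if it can be numbered $1,\dots,k$ so that every node $j$ in $J=\{k-L+1,\dots,k\}$ has parent set $\{1,\dots,j-1\}$.

The following test uses $K=(\Sigma_{AA})^{-1}$ and does not use the numbering. Let $p=2$ if $f$ is normal. Otherwise let $p\ge3$ be the order of a nonzero cumulant of $f$, which exists because $f$ has an exponential moment. For $p$ vectors indexed by $A$, let $\hat\kappa$ denote their joint cumulant when the index is uniform on $A$.

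Put $W=\{v:K_{vv}\le\ell^3\}$. For $B\subset W$ of size one or two, put

$$K^B_{\cdot z}=K_{\cdot z}-K_{\cdot B}K_{BB}^{-1}K_{Bz}.$$

Say that $B$ *passes* if

$$\big|\hat\kappa(K_{\cdot v},K^B_{\cdot z_1},K_{\cdot z_2},\dots,K_{\cdot z_{p-1}})\big|\le\frac{\ell^{C_0}}{\sqrt k}\quad\text{for all }v\in B,\ z_1,\dots,z_{p-1}\in W.\tag{11}$$

Let $\mathcal L$ be the set of nodes that pass as singletons. Call $\mathcal L$ *certified* if $|\mathcal L|=2$ and no other pair that meets $\mathcal L$ passes.

**Lemma A.3.** *Let the prior be non-conjugate and let $A$ be deep. For a suitable $C_0$ and all large $\ell$:*

*(a) With probability at least $1-e^{-5\ell}$, we have $k\in\mathcal L\subset J$, and $\mathcal L=\{k-1,k\}$ if $\mathcal L$ is certified.*

*(b) $\mathbb P(|\mathcal L|\ge2)\le\ell^C/\sqrt k$.*

*(c) $\mathbb P(|\mathcal L|\ge2\text{ and }\mathcal L\text{ is not certified})\le\ell^C/k$.*

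*Proof.* Write $x\approx y$ for $|x-y|\le\ell^C/\sqrt k$. Let $\xi_i=(U_{ij})_{j\in J}$ and $I=A\setminus J$. Factorizing the density of $X_A$ gives

$$K=\big((\Sigma_{II})^{-1}\oplus0\big)+U_{AJ}U_{AJ}^\top .$$

Thus $K_{iv}=\langle\xi_i,\xi_v\rangle$ for $v\in J$, and $K_{ii}\ge|\xi_i|^2$ for all $i$.

Given the $\tau_j$, the vectors $\xi_i$ with $i\in I$ are i.i.d. With probability at least $1-e^{-5\ell}$, the following three statements hold.

- **(E1)** $|U_{ij}|\le C\ell$ for all $i\in A$ and $j\in J$.
- **(E2)** $|\xi_i|^2\ge4\ell^3$ for all $i\in I$.
- **(E3)** Each empirical moment of $\xi_1,\dots,\xi_k$ of order at most $p$ is $\approx$ the corresponding moment of $(-s_jZ_j)_{j\in J}$, where the $Z_j\sim f$ are independent.

Here (E1) follows from the exponential moment. By Chernoff's bound, (E2) fails with probability at most $ke^{-cL}$. For (E3), truncate at $C\ell$ and apply Hoeffding's inequality to each of at most $(L+1)^p$ monomials. The rows in $J$ contribute at most $\ell^C/k$.

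Work on this event. Then $\{k-1,k\}\subset W\subset J$. Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto the complement of $\operatorname{span}\{\xi_v:v\in B\}$. Then $K^B_{iz}=\langle\xi_i,\Pi\xi_z\rangle$ for $z\in W$. By (E3) and multilinearity, the cumulant in (11) is

$$\approx\sum_{j\in J}\kappa_j\,U_{vj}\,(\Pi\xi_{z_1})_j\,U_{z_2j}\cdots U_{z_{p-1}j},\tag{12}$$

where $\kappa_j$ is the $p$-th cumulant of $-s_jZ_j$. In particular $|\kappa_j|\asymp1$.

If $B=\{k\}$ or $B=\{k-1,k\}$, the vectors $\xi_v$ with $v\in B$ span exactly the coordinates in $B$. Every term of (12) then vanishes. Choose $C_0$ so that these two sets pass. This proves (a).

If $|\mathcal L|\ge2$, then $\{k-1\}$ passes or event (i) below occurs. If, in addition, $\mathcal L$ is not certified, then (i) or (ii) occurs.

- **(i)** Some $\{z\}$ passes, with $z\in J$ and $z\le k-2$.
- **(ii)** Both $\{k-1\}$ and some $\{x,z\}$ pass, with $x\in\{k-1,k\}$, $z\in J$ and $z\le k-2$.

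It suffices to show that $\{k-1\}$ passes with probability at most $\ell^C/\sqrt k$, and that (i) and (ii) have probability at most $\ell^C/k$.

The basis vectors $e_{k-1},e_k$ are combinations of $\xi_{k-1},\xi_k$ with coefficients $O(\ell)$. So if $B$ passes, (12) remains $\approx0$ when every $\xi_{z_i}$ is replaced by $e_j$, for either $j\in\{k-1,k\}$.

*Non-normal $f$.* Since $p\ge3$, this substitution gives $U_{vj}\Pi_{jj}\approx0$ for $v\in B$.

Suppose $j\notin B$. The vector with entry $1$ at $j$, entries $-U_{BB}^{-1}U_{Bj}$ on $B$ and zeros elsewhere lies in the range of $\Pi$. Its norm is at most $\ell^C$, because $U_{BB}$ is triangular with diagonal bounded below. Hence $\Pi_{jj}\ge\ell^{-C}$, and $U_{vj}\approx0$.

Consequently, if $\{k-1\}$ passes then $Z_{k-1,k}\approx0$. Event (i) forces $Z_{z,k-1}\approx0$ and $Z_{zk}\approx0$. Event (ii) forces $Z_{k-1,k}\approx0$ together with one of these two relations. Since $f$ is bounded and there are at most $L$ choices of $z$, the required bounds follow.

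*Normal $f$, $a\ne1$.* Put $\Theta=\operatorname{diag}(s_j^2)$. The substitution gives

$$(\Pi\Theta\xi_v)_j\approx0\qquad(v\in B,\ j\in\{k-1,k\}).\tag{13}$$

Each $s_j^2$ has a bounded density. So for $\varepsilon=\ell^C/\sqrt k$ and every real $y$,

$$\mathbb E\min\{1,\varepsilon/|s_j^2-y|\}\le C\varepsilon\ell.\tag{14}$$

For $B=\{k-1\}$ and $j=k$, the left side of (13) equals $U_{k-1,k}(s_k^2-s_{k-1}^2)U_{k-1,k-1}^2/|\xi_{k-1}|^2$. If $\{k-1\}$ passes, it follows that

$$Z_{k-1,k}(s_k^2-s_{k-1}^2)\approx0.\tag{15}$$

By (14), this has probability at most $\ell^C/\sqrt k$.

Now let $B=\{z\}$ or $B=\{x,z\}$ pass, with $x,z$ as in (i) and (ii). Write

$$\Pi\Theta\xi_z=\Theta\xi_z-\mu\xi_z-\mu'\xi_x,$$

omitting the last term when $B=\{z\}$. This vector is orthogonal to $\xi_z$, its last two coordinates are $\approx0$, and $\xi_x$ is supported on those coordinates. Hence $\sum_{j\le k-2}(s_j^2-\mu)U_{zj}^2\approx0$, where $j$ ranges over $J$. Since $U_{zz}\ge1/\tau_+$,

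$$\mu\approx\mu_z:=\frac{\sum_{j\le k-2}s_j^2U_{zj}^2}{\sum_{j\le k-2}U_{zj}^2}.$$

The variable $\mu_z$ is independent of the parameters of nodes $k-1$ and $k$. Condition on it, and put

$$y_z=\big((s_j^2-\mu_z)U_{zj}\big)_{j=k-1,k}.$$

In case (i), both coordinates of $y_z$ are $\approx0$. They are independent, so (14) bounds the probability by $\ell^C/k$.

In case (ii), (15) holds and $y_z$ is within $\varepsilon$ of the line spanned by $\xi_x$. Given the $\tau_j$ and $Z_{k-1,k}$, this line is fixed and $y_z$ has independent centered normal coordinates. The probability is therefore at most

$$C\sum_{j\in\{k-1,k\}}\mathbb E\left[\min\Big\{1,\frac{\varepsilon}{|s_k^2-s_{k-1}^2|}\Big\}\min\Big\{1,\frac\varepsilon{|s_j^2-\mu_z|}\Big\}\right]\le\frac{\ell^C}k .$$

In each term we applied (14) twice, integrating over $s_j$ last. A union bound over $x$ and $z$ completes the proof. ∎

**Lemma A.4.** *Let $\ell=\log d$, with $d$ large. In the setting of Lemma A.3, a list $\mathcal L$ can be computed in polynomial time from $n=2d$ observational samples so that $k\in\mathcal L\subset J$ with probability at least $1-d^{-4}$, and $\mathbb P(|\mathcal L|\ge2)\le\ell^C/\sqrt k$.*

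*Proof.* Let $\mathbf X$ be the $n\times d$ data matrix. Put

$$\tilde K=(n-k)(\mathbf X_A^\top\mathbf X_A)^{-1},\qquad\omega_i=\tilde K_{ii}/(n-k).$$

Run the test for singletons with $\tilde K$ in place of $K$, and with one correction. The statistic (11) is a polynomial in averages $k^{-1}\sum_iF(K_{iW})$, where each $F$ is a polynomial of degree at most $p$. Replace each average by

$$\frac1k\sum_{i\in A}\mathbb E_y\,F\big(\tilde K_{iW}+\sqrt{-\omega_i}\;y\big),\qquad y\sim N(0,\tilde K_{WW}).\tag{16}$$

This is an explicit real polynomial in the entries of $\tilde K$. We show that it is $\approx$ the noiseless average. Each bound below fails with probability $O(d^{-5})$.

The matrix $\mathbf E=\mathbf X_AU_{AJ}$ has i.i.d. standard normal entries, independently of $\mathbf X_I$ and the parameters. Put $\Omega=(\mathbf X_I^\top\mathbf X_I)^{-1}$ and $\mathbf N=-\Omega\mathbf X_I^\top\mathbf E$, and pad both with zeros at the indices in $J$. Block inversion gives

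$$\tilde K=(n-k)\Omega+(U_{AJ}+\mathbf N)\,M\,(U_{AJ}+\mathbf N)^\top.\tag{17}$$

Here $(n-k)M^{-1}$ is an $L\times L$ standard Wishart matrix with $n-k+L$ degrees of freedom. So $M$ is within $\ell^C/\sqrt d$ of the identity.

Each ratio $K_{ii}/\tilde K_{ii}$ is distributed as $\chi^2_{n-k+1}/(n-k)$, and so lies in $[\frac12,2]$. Thus $\{k-1,k\}\subset W\subset J$ still holds.

The matrix Bernstein inequality gives $\|U\|\le\ell^C\sqrt d$. Also $\|(\Sigma_{II})^{-1}\|\le\|U\|^2$, and a standard normal $2d\times|I|$ matrix has least singular value at least $c\sqrt d$. Hence $\|\Omega\|\le\ell^C$.

Given $\mathbf X_I$ and the parameters, the columns of $\mathbf N$ are independent $N(0,\Omega)$ vectors. Their entries are therefore at most $\ell^C$. By (17),

$$\omega_i\approx\Omega_{ii},\qquad\tilde K_{WW}\approx K_{WW},\qquad\tilde K_{iW}\approx(\xi_i+\mathbf N_i)U_{WJ}^\top .$$

Up to an error $\approx0$, (16) is then a combination, with coefficients of total size at most $\ell^C$, of the corrected moments

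$$\frac1k\sum_i\sum_{\beta\le\alpha}\binom\alpha\beta\,\xi_i^{\alpha-\beta}\,{:}\mathbf N_i^{\beta}{:}\,,\qquad|\alpha|\le p.$$

Here $\alpha,\beta$ are multi-indices on $J$, and the colons denote Wick (Hermite) products. The term $\beta=0$ is the noiseless moment.

For $\beta\ne0$, the Wick products are centered, with covariances $\beta!\,\Omega_{ii'}^{|\beta|}$. The matrix $(\Omega_{ii'}^{|\beta|})$ has norm at most $\|\Omega\|^{|\beta|}$, so the corresponding average has variance at most $\ell^C/k$. A centered Gaussian polynomial of degree at most $p$ exceeds $(C\ell)^{p/2}$ standard deviations with probability at most $e^{-10\ell}$ (Janson, 1997, Chapter 6). All these terms are therefore $\approx0$.

Thus (12) holds for the corrected statistics. The proof of Lemma A.3 applies with a larger $C_0$. ∎

### A.3 What an intervention reveals

**Lemma A.5.** *Suppose that the skeleton is known, together with $\Sigma$ or $2d$ observational samples. There is a choice of $y$ such that, with probability $1-O(d^{-2})$, one sample from $do(X(v)=y)$ determines $\mathrm{pa}(v)$, simultaneously for all $v$.*

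*Proof.* Choose $b\ge d\max_u\Sigma_{uu}^{1/2}$. Twice the corresponding sample quantity has this property except with exponentially small probability. Put $y=4d^4b$.

The interventional sample has coordinates $X(u)+\beta_{vu}(y-X(v))$, where $X$ is a fresh draw from (1) and $\beta_{vu}$ is the total effect of $v$ on $u$. Except with exponentially small probability, all $|X(u)|\le b$.

If $u$ is a parent of $v$, then $\beta_{vu}=0$. If $u$ is a child, then $\beta_{vu}$ equals $w_{vu}$ plus terms not involving $Z_{vu}$. So, with probability $1-O(d^{-2})$, every edge $v\to u$ has $|\beta_{vu}|\ge d^{-4}$. The parents of $v$ are then exactly the neighbors whose coordinates have absolute value at most $b$. ∎

**Lemma A.6.** *Suppose that, given $\Sigma$ and some side information, $S^*$ is known except for the directions of some vertex-disjoint covered edges. Suppose these directions are conditionally independent, and that $N$ of them have log-odds in $[-t,t]$. Then a procedure taking at most $m\le N$ interventional samples succeeds with conditional probability at most*

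$$\exp\left(-\frac{N-m}{1+e^t}\right).$$

*Proof.* The law under $do(X(v)=y)$ has density $p_\Sigma(x)/p_\Sigma(x_v\mid x_{\mathrm{pa}(v)})$, evaluated at $x_v=y$. It depends on $S^*$ only through $\mathrm{pa}(v)$, and hence only through the uncertain edge containing $v$, if there is one.

Disclose that edge whenever $v$ is targeted. After $m$ samples, at least $N-m$ of the $N$ directions remain undisclosed, and they retain their independent laws. Each can be guessed correctly with probability at most $1-(1+e^t)^{-1}$. ∎

## B Proof of Theorem 3.1

The infinite observational sample determines $\Sigma$, and it is independent of $S^*$ given $\Sigma$. The first assertion follows from martingale convergence.

Let $\sigma_1,\dots,\sigma_d$ be the true order. By the chain rule,

$$H_d=\sum_{k=2}^d h_k,\qquad h_k=H(\sigma_k\mid\Sigma,\sigma_{k+1},\dots,\sigma_d).$$

Given $\sigma_{k+1},\dots,\sigma_d$, let $A$ be the set of remaining nodes. Knowing $\Sigma$ is equivalent to knowing $\Sigma_{AA}$ and the parameters of the later nodes. Those parameters are independent of $\Sigma_{AA}$ and of the order on $A$. So $h_k$ is the posterior entropy of the last node in the $k$-node model.

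*Lower bound.* Reveal the unordered pair of the last two nodes. The log-odds of its true direction are $\Lambda_k$, which does not depend on the order of the earlier nodes. By (6),

$$h_k\ge\mathbb E\log(1+e^{-\Lambda_k})\ge c\,G(1/k).$$

By Lemma A.1(c), the sum $\sum_{k\le d}G(1/k)$ has the stated order in all three cases.

*Upper bound for conjugate priors.* The set $\{v:K_{vv}\le\tau_-^{-2}\}$ contains the last node. A node with $j$ successors belongs to it with probability at most $\mathbb P(\lambda\chi_j^2\le\tau_-^{-2})\le Ce^{-cj}$. The expected size of the set is bounded, so $h_k\le C$.

*Upper bound for the other priors.* For large $k$, apply Lemma A.3 with $\ell=\log k$. Define a distribution $Q_0$ on $A$ as follows.

- If $\mathcal L$ is a singleton, $Q_0$ is concentrated on it.
- If $\mathcal L$ is certified, $Q_0$ is the posterior of the last node given that $\mathcal L$ is the last pair.
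- In all other cases, or if that posterior is undefined, $Q_0$ is arbitrary.

Put $Q=(1-1/k)Q_0+k^{-1}\mathrm{Unif}(A)$. We always have $-\log Q(\sigma_k)\le2\log k$. Outside an event of probability $\ell^C/k$, we have $-\log Q(\sigma_k)\le\log(1+e^{-\Lambda_k})+2/k$.

Gibbs' inequality, the bound $\log(1+x)\le\sqrt x$ and (7) give

$$h_k\le\mathbb E[-\log Q(\sigma_k)]\le C\,G(1/k)+\frac{(\log k)^C}{k}.$$

Summing over $k$ completes the proof. ∎

## C Proof of Theorem 4.1

Let $\Lambda_k$ refer to the edge between positions $k-1$ and $k$ of the true order. It is a function of the noise levels and incoming weights of those two nodes.

### C.1 Conjugate priors

By Lemma A.5, $d$ samples suffice for large $d$.

For the lower bound, reveal the unordered pairs at positions $\{1,2\},\{3,4\},\dots$. Their directions are conditionally independent, with log-odds $\Lambda_2,\Lambda_4,\dots$. These variables are themselves independent. By (6), at least $cd$ of them lie in $[-C,C]$ with probability tending to one. Lemma A.6 shows that the success probability with $cd/2$ samples tends to zero.

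### C.2 Upper bound for the other priors

Fix $\alpha>1/2$ and put $t=\alpha\log d$. Begin with $A=\{1,\dots,d\}$. While $k=|A|>d^{1/3}$, compute $\mathcal L$ with $\ell=\log k$, and select a node as follows.

1. If $\mathcal L$ is a singleton, select its element.
2. If $\mathcal L$ is certified, compute the log-odds of its two directions, taking it to be the last pair. If they exceed $t$ in absolute value, select the favored last node. Otherwise take one interventional sample to decide.
3. In every other case, take one sample at each node of $\mathcal L$, and select the node with no child in $A$.

Remove the selected node from $A$ and continue. At the end, take one sample at each remaining node.

Until its first error, the procedure visits the true initial segments. By Lemmas A.3(a) and A.5 and by (7), its error probability is at most

$$o(1)+\sum_{k\le d}\mathbb P(\Lambda_k<-t)\le o(1)+C_\theta\,d^{\,1/2-\theta\alpha}\log d.$$

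This tends to zero if $\theta<1$ is chosen with $\theta\alpha>1/2$.

Outside these error events, step 2 uses at most $\sum_{d^{1/3}<k\le d}\mathbf 1\{\Lambda_k\le t\}$ samples. By (8) and (9), this sum has mean at most $(\sqrt{2\alpha}+o(1))\bar m_d$. Indicators with nonadjacent indices are independent, so its variance is at most three times its mean.

By Lemma A.3(c), step 3 uses $(\log d)^{O(1)}$ samples in expectation. The final stage uses at most $d^{1/3}$. With probability tending to one, the total is therefore at most $(\sqrt{2\alpha}+o(1))\bar m_d$.

Stop the procedure if it exceeds this budget. Letting $\alpha\downarrow1/2$ gives $\limsup m_d(\delta)/\bar m_d\le1$.

### C.3 Lower bound for the other priors

Fix an integer $\nu\ge2$ and $\eta\in(0,1)$, and put $t=\frac12\log d$. Divide the positions above $d^{1/3}$ into consecutive segments of length $\nu$, leaving fewer than $\nu$ over. Reveal the set of nodes in each segment and the nodes at all other positions.

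The density of $\Sigma$ under an order is a product of factors, each depending only on one node and its set of predecessors. So the internal orders of the segments are conditionally independent.

In any internal order, call the pair at positions $k-1,k$ *loose* if its parameter $\rho$, computed from $\Sigma$ in that order, satisfies $|\rho|\le k^{-1/5}$. Only pairs inside the segment are considered. Match two internal orders if they differ by swapping a loose pair that is the only loose pair in both. Each order has at most one partner, and the matching is determined by the information revealed so far.

Now reveal each internal order up to this matching. Call a pair *hidden* if the true internal order is matched by swapping it. The hidden pairs are vertex-disjoint covered edges. Their directions are conditionally independent, with log-odds $\Lambda_k$, so Lemma A.6 applies.

Fix positions $k-1,k$ in one segment, occupied by $u,v$. Condition on an admissible $\zeta$ with $kD\le(1-\eta)t$. Since $D\ge c\rho^4$, the pair is loose for large $d$.

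Every other adjacent pair of the true order has a weight with bounded conditional density. The swap creates at most two new adjacent pairs. Indexing the other nodes by position, their weights are $w_{k-2,v}+w_{uv}w_{k-2,u}$ and $w_{u,k+1}$, which also have bounded conditional densities. All noise levels remain in $[\tau_-,\tau_+]$. Hence the pair is hidden with conditional probability $1-O(\nu k^{-1/5})$.

By Lemma A.2, $|\Lambda_k|\le t$ with conditional probability $1-o(1)$. Therefore

$$\mathbb P(\text{the pair is hidden and }|\Lambda_k|\le t)\ge(1-o(1))\,G\big((1-\eta)t/k\big).$$

Let $N$ count such pairs. By (9) and the monotonicity of $G$,

$$\mathbb EN\ge(1-o(1))(1-1/\nu)\sqrt{1-\eta}\;\bar m_d .$$

Each segment contributes zero or one to $N$. Its contribution depends only on the noise levels and incoming weights of its own nodes, so the contributions are independent. Thus $N/\mathbb EN\to1$ in probability.

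Suppose $m\le(1-\eta')\bar m_d$ for a fixed $\eta'>0$. Choose $\nu$ large and $\eta$ small. Then $N-m\ge\eta'\bar m_d/2$ with probability tending to one. By Lemma A.6, the success probability is at most

$$o(1)+\exp\left(-\frac{\eta'\bar m_d}{2(1+\sqrt d)}\right),$$

which tends to zero. Hence $\liminf m_d(\delta)/\bar m_d\ge1$. ∎

## D Proof of Theorem 4.2

We use the following standard facts. Each undirected component $V$ of an essential graph is chordal, and all its nodes have the same set $P$ of parents outside $V$. For $v\in V$, the set $\mathrm{pa}_V(v)=\mathrm{pa}(v)\cap V$ is a clique (Andersson et al., 1997). A connected chordal graph has fewer minimal vertex separators than maximal cliques. These separators are cliques, and both collections can be listed in polynomial time (Blair and Peyton, 1993).

Fix a topological order of $S^*$. For a maximal clique $Q$ of $V$, let $R_Q$ be the longest final segment of $Q$ whose nodes all satisfy $\mathrm{pa}_V(v)\subset Q$. By maximality of $Q$, it contains the last node of $Q$.

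### D.1 Two graph-theoretic claims

**Claim 1.** *Every node lies in some $R_Q$, and all but at most $r$ nodes have an outgoing covered edge.*

Suppose the clique $F=\mathrm{pa}_V(v)\cup\{v\}$ is not maximal. Let $z$ be the earliest node of $V\setminus F$ adjacent to all of $F$. Then $z$ is a child of $v$, and hence of every node of $F$.

Any further parent of $z$ in $V$ would be adjacent to all of $F$ and earlier than $z$. So $\mathrm{pa}_V(z)=F$, and $v\to z$ is covered. Iterating reaches a maximal clique $Q$ with $v\in R_Q$.

Finally, each maximal clique equals $\mathrm{pa}_V(v)\cup\{v\}$ for only one $v$, its last node. This proves the claim.

**Claim 2.** *The set $Q\setminus R_Q$ is the union of the minimal separators contained in $Q$ whose last node has a parent in $V\setminus Q$.*

The last node of such a separator is not in $R_Q$. So the whole separator lies in $F=Q\setminus R_Q$.

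Conversely, suppose $F$ is nonempty. Its last node $u$ has a parent $z\in V\setminus Q$. The first node $v$ of $R_Q$ has $\mathrm{pa}_V(v)=F$. Both $z$ and $v$ are adjacent to all of $F$.

A shortest path from $v$ inside $V\setminus F$ begins with an edge directed away from $v$. It has no collider, because parent sets in $V$ are cliques. So it is a directed path, and it cannot reach $z$, since $z\to u\to v$. Thus $F$ is a minimal separator of $z$ and $v$. This proves the claim.

Assign each node to one $R_Q$ that contains it. In-degrees within $R_Q$ are distinct. If $n_Q$ nodes are assigned to $Q$, then

$$\Psi\le\sum_Q2\sqrt{n_Q}\le2\sqrt{rd}.$$

Since $r\le d$, this gives $r+\Psi\le3\sqrt{rd}$.

### D.2 Proof of part (a)

Put $\ell=\log d$. No node is targeted twice; earlier answers are reused.

First, find the last node of each minimal separator, together with its parents. To do so, target a uniformly random candidate, keep only its children among the candidates, and repeat. This takes $O(\log d)$ samples per separator in expectation. By Claim 2, all the sets $R_Q$ are then known.

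Next, treat each maximal clique $Q$, starting from $A=Q\cup P$. As long as at least $L$ nodes of $R_Q$ remain in $A$, the set $A$ is deep. Compute the list of Lemma A.4. If it has more than one element, target all of them. This identifies the last node $v$ of $A$. Record $\mathrm{pa}(v)=A\setminus\{v\}$ and remove $v$. When fewer than $L$ nodes of $R_Q$ remain, target them all.

By Claim 1, every parent set is found.

Until an error occurs, every tested set has the form $\mathrm{pa}(v)\cup\{v\}$. There are at most $d$ such sets, so Lemmas A.4 and A.5 bound the error probability by $C/d^2$.

The list computed for $v$ does not depend on $Q$. Outside the error events, it causes at most $L$ interventions, and it causes any with probability at most $\ell^C(1+|\mathrm{pa}(v)|)^{-1/2}$. The expected total is therefore at most

$$Cr\log d+rL+L\ell^C\Psi+d\cdot Cd^{-2}\le(r+\Psi)(\log d)^{C}.$$

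### D.3 Proof of part (b)

Fix a DAG in the class. By Claim 1, we can choose one outgoing covered edge at each of at least $d-r$ nodes. A node has at most one incoming covered edge, so the chosen edges form disjoint directed paths. They therefore split into two matchings.

Give the edge leaving $u$ the weight $G\big(1/(|\mathrm{pa}(u)|+2)\big)$. By Lemma A.1(c), one of the matchings has total weight at least $c(\Psi-r)$. For conjugate priors, one has total weight at least $c(d-r)$.

Obtain $S^*$ by reversing each edge of this matching independently with probability $1/2$. A reversal changes only the parent sets and parameters of its two endpoints. Hence all the resulting DAGs belong to the class, and the directions are conditionally independent given $\Sigma$.

Let $N$ count the edges of the matching whose log-odds lie in $[-C,C]$. It is a sum of independent indicators. By (6), its mean is at least a constant multiple of the weight of the matching.

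If $\mathbb EN$ exceeds a large constant, then $N\ge\mathbb EN/2$ with probability at least $3/4$. Lemma A.6 then shows that success with probability $1/2$ requires $m\ge\mathbb EN/2-C$. For smaller $\mathbb EN$, the same inequality holds after increasing $C$. This proves both lower bounds. ∎
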